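# Sharp Depth Rates for Random Feature Representation Boosting with Tanh Features and Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Feature Representation Boosting (RFRBoost), due to Zozoulenko, Cass and Gonon, builds a residual network by fitting one block of frozen random features at a time. We study how fast its excess risk can decay with the depth $T$. We work at the population level, with squared loss, tanh features, fixed width and ridge-regularized blocks. Suppose that the inputs have a density, and that either they have full support or the weights are bounded. We show that for every nonlinear target and generic random weights, the excess risk is almost surely not $O(T^{-a})$ for any $a>1$. This holds for all three exact-greedy variants. It also holds for the gradient-greedy algorithm with scalar output, input dimension at least three, and independent light-tailed weights such as Gaussian or uniform ones. If the blocks also read the raw input and the initial linear fit is nonzero, this algorithm attains the exponent $1$ on every target in the kernel space of the input features. For uniform inputs and weights, its worst-case excess risk over a $C^s$ ball around a linear function is of exact order $(\log T)^{-2s}$. In that model, one least squares layer on the same input features converges at a stretched exponential rate on the first class and at a polynomial rate on the second.

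## 1 Introduction

A random feature neural network (RFNN) draws its hidden weights at random and trains only a linear readout. Zozoulenko, Cass and Gonon (2025), henceforth ZCG, turned this model into a deep one. Their method, RFRBoost, grows a representation and a predictor

$$\Phi_t=\Phi_{t-1}+A_tf_t,\qquad F_t=W_t^\top\Phi_t.\tag{1}$$

Here $f_t$ is a fresh layer of random features of $\Phi_{t-1}$ and of the input. The matrix $A_t$ is fitted by least squares and then frozen, and the head $W_t$ is refitted after every block.

The risk bound of ZCG (Theorem 3.4) assumes a weak learning condition with edge $\beta$. Its depth term is $T^{-a}$ with $a<\beta/(\beta+2)\le 1/3$. One might hope for much more. Under squared loss a constant edge gives geometric convergence, and shallow tanh networks approximate analytic functions faster than any power of their size. We show that ZCG's two algorithms cannot pass the Monte Carlo exponent $1$, however simple the nonlinear target is.

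The difficulty is that the features of each layer depend on everything fitted before it, so there is no fixed kernel to diagonalize. We argue instead that a rate beyond $1/T$ would give the infinite network finite total weight, $\sum_t|A_t|<\infty$. In such a network every neuron that contributes to the output can be recovered from the limit function. The neurons are random and the target is not, so the limit cannot be the target.

For the gradient-greedy algorithm, finite total weight takes further work, because its line search undoes the ridge penalty. We find a determinant that never decreases along the algorithm, and combine it with an anti-concentration bound whose exponent does not depend on the width.

### 1.1 Contributions

All results concern squared loss, tanh features and population risk. The assumptions (S), (G) and (W) are stated in Section 2.

- **A Barrier on Every Instance:** For every nonlinear target, the convergence exponent is almost surely at most $1$. For exact-greedy RFRBoost this needs the support condition (S) and generic weights (G) (Theorem 3.2). For gradient-greedy RFRBoost it needs (S), the weight condition (W), scalar output and input dimension at least three (Theorem 3.3). In the latter case the sampled blocks cannot keep a constant edge (Corollary 3.4).
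- **Sharpness:** With input features and a nonzero initial fit, the gradient-greedy exponent equals $1$ on the kernel space of the features (Theorem 3.5). No weak learning condition is assumed.
- **Worst-Case Rate:** For uniform inputs and weights, the gradient-greedy excess risk over a $C^s$ ball around a linear function has order $(\log T)^{-2s}$ at every depth (Theorem 4.1).
- **Depth versus Width:** In the same model, fitting the input features jointly is exponentially more efficient on both target classes (Proposition 4.2).

### 1.2 Related literature

**Representation Boosting:** Layer-wise training of ResNets along functional gradients was developed by Nitanda and Suzuki (2018) and Suggala et al. (2020). The bound of ZCG is derived from the latter. It concerns Lipschitz losses, decaying learning rates and blocks with free inner weights. We analyze Algorithms 1 and 2 of ZCG, in which the inner weights are sampled, so our results do not contradict that bound.

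**Incremental Random Features:** Huang et al. (2006) studied the convergence of shallow networks grown by adding random neurons, and Gorban et al. (2016) documented the drawbacks of random bases. DeVore and Temlyakov (1996) exhibited a dictionary on which pure greedy approximation saturates.

The closest lower bound we know is Theorem 2 of Berthier et al. (2020). It limits the expected rate of constant-step stochastic gradient descent in a Hilbert space by the regularity of the features, and so applies to shallow stagewise fitting with a fixed step. It relies on i.i.d. features and a linear recursion. In RFRBoost the feature law changes with depth, and the line search and head refit are nonlinear. Our barrier also holds almost surely.

Our $1/T$ upper bound adapts the rescaling argument of Petrova (2016). Griebel and Oswald (2018) prove a comparable rate for random subspace corrections.

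**Depth and Width:** Ma and Belkin (2017) showed that gradient descent with a fixed smooth kernel is very slow on rough targets. Theorem 4.1 shows that the feature learning in RFRBoost does not remove this effect. Fast rates for jointly fitted random features are known (Bach, 2017). Ruben et al. (2024) compare one wide model with averaged ensembles. Depth can provably help on hierarchical targets in high dimension (Nichani et al., 2023; Ren et al., 2026). We instead fix the dimension and let the error tend to zero.

## 2 Representation Boosting with Random Features

Let $X\in\mathbb R^q$ and $Y\in\mathbb R^d$ be square integrable with joint law $\mu$. Assume that $q\ge2$ and that $X$ has a Lebesgue density. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu_X)$, and $|\cdot|$ for the Euclidean or Frobenius norm. The symbols $\mathbb P$ and $\mathbb E$ refer to the random weights, and $\mathcal F_t$ is generated by the weights of the first $t$ layers.

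The target is $F^*(x)=\mathbb E_\mu[Y\mid X=x]$. It is *nonlinear* if it is not $\mu_X$-a.e. equal to a linear map. The residual, the excess risk and the *convergence exponent* are

$$r_t=F^*-F_t,\qquad \mathcal E_t=\|r_t\|^2,\qquad \mathfrak a=\sup\{a\ge0:\mathcal E_T=O(T^{-a})\}.$$

Sample averages in the algorithms are replaced by expectations, which isolates the effect of depth.

### 2.1 Random Feature Layers

The network is (1), with $\Phi_0(x)=Px$ for a fixed injective $P\in\mathbb R^{D\times q}$. Step sizes are absorbed into $A_t\in\mathbb R^{D\times p}$. Each layer has $p$ neurons

$$f_{t,j}(x)=\tanh(b_{t,j}\cdot z+\gamma_{t,j}).$$

The first $p_0$ are *input neurons*, with $z=x$. The rest are *hidden neurons*, with $z=\Phi_{t-1}(x)$. We allow $0\le p_0\le p$. The *direction* $n_{t,j}\in\mathbb R^q$ is $b_{t,j}$ for an input neuron and $P^\top b_{t,j}$ for a hidden one. We use three assumptions.

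- **(S)** Either $\mu_X$ has support $\mathbb R^q$, or $|b_{t,j}|\le\Lambda$ for a constant $\Lambda$.
- **(G)** Given all earlier neurons, the law of $n_{t,j}$ gives zero mass to every line through the origin.
- **(W)** All $b_{t,j}$ and $\gamma_{t,j}$ are independent. For constants $c_0,C_0>0$, each $b_{t,j}$ has a density at most $C_0e^{-c_0|b|^2}$, and $\mathbb Ee^{6|\gamma_{t,j}|}\le C_0$.

Condition (W) implies (G). It covers Gaussian and uniform weights, with or without biases. Condition (G) also covers the data-dependent SWIM weights of Bolager et al. (2023), which ZCG use in their experiments (Remark A.3).

Throughout, $\lambda>0$ and $\eta\in(0,1]$ are fixed.

### 2.2 Exact-Greedy Boosting

Algorithm 1 of ZCG sets $A_t=\eta\hat A_t$, where $\hat A_t$ minimizes

$$\|r_{t-1}-W_{t-1}^\top Af_t\|^2+\lambda|A|^2\tag{2}$$

over scalar, diagonal or dense matrices. The first two cases require $p=D$. Then $W_t$ minimizes $\|F^*-W^\top\Phi_t\|^2+\lambda'|W|^2$. We allow any $\lambda'\ge0$. In both algorithms $W_0$ is an ordinary least squares fit.

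### 2.3 Gradient-Greedy Boosting

For Algorithm 2 of ZCG we take $d=1$ and $P=I$. The algorithm fits the normalized negative functional gradient, a multiple of $W_{t-1}r_{t-1}$, by ridge regression. It then performs an exact line search and refits the head by ordinary least squares. Put

$$G_t=\mathbb E_\mu[f_tf_t^\top],\quad g_t=\mathbb E_\mu[r_{t-1}f_t],\quad u_t=(G_t+\lambda I)^{-1}g_t,\quad v_t=u_t\cdot f_t.$$

The line search cancels the normalization, and the step is

$$A_t=\eta\,\frac{\langle r_{t-1},v_t\rangle}{\|v_t\|^2}\,\frac{W_{t-1}u_t^\top}{|W_{t-1}|^2},\qquad h_t:=W_{t-1}^\top A_tf_t=\eta\,\frac{\langle r_{t-1},v_t\rangle}{\|v_t\|^2}\,v_t.\tag{3}$$

If $g_t=0$ or $W_{t-1}=0$, then $A_t=0$. In particular the algorithm never moves when $W_0=0$.

**Lemma 2.1.** *If $W_0\neq0$, then $\|F_t\|$ is nondecreasing, every $W_t$ is nonzero, and*

$$\mathcal E_{t-1}-\mathcal E_t\ \ge\ \max\big\{\|h_t\|^2,\ \eta|g_t|^2/\|G_t\|_{\rm op}\big\}.\tag{4}$$

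*Proof.* Suppose $W_{t-1}\ne0$. We may assume $g_t\ne0$. Drop the indices and put $m=\|G\|_{\rm op}$. Since $\langle r,v\rangle=u^\top(G+\lambda I)u=g^\top(G+\lambda I)^{-1}g$, we have

$$\langle r,v\rangle\ge\frac{m+\lambda}{m}\|v\|^2,\qquad\langle r,v\rangle\ge\frac{|g|^2}{m+\lambda}.$$

Multiplying gives $\langle r,v\rangle^2/\|v\|^2\ge|g|^2/m$. The block lowers the risk by $\eta(2-\eta)\langle r,v\rangle^2/\|v\|^2$, and the head refit does not raise it. This proves (4).

Finally, $F_t$ is an orthogonal projection of $F^*$. Hence $\|F_t\|^2=\|F^*\|^2-\mathcal E_t\ge\|F_{t-1}\|^2>0$, and $W_t\ne0$. ∎

## 3 The Monte Carlo Barrier

We first give a property of the architecture that holds for any training rule. We then apply it to the two algorithms and show that the resulting exponent is attained.

### 3.1 Networks of Finite Total Weight

**Theorem 3.1.** *Assume (S) and (G), and let $F^*$ be nonlinear. Almost every sequence of weights has the following property. For all matrices $A_t$ with $\sum_t|A_t|<\infty$ and all heads $W_t$,*

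$$\liminf_{t\to\infty}\|F^*-W_t^\top\Phi_t\|>0.$$

*Proof.* See Appendix A. ∎

The matrices may be chosen with knowledge of all the weights, and the heads need not be bounded.

### 3.2 Exact-Greedy Case

The penalty in (2) makes each block pay for its size with a decrease of the objective. With an unpenalized head, fast convergence therefore forces finite total weight. A penalized head needs a separate short argument.

**Theorem 3.2.** *Assume (S) and (G), and let $F^*$ be nonlinear. Exact-greedy RFRBoost, with scalar, diagonal or dense blocks and any $\lambda'\ge0$, satisfies $\mathfrak a\le1$ almost surely.*

*Proof.* See Appendix B. ∎

### 3.3 Gradient-Greedy Case

The step (3) has no such penalty. If the neurons of a layer nearly cancel in $v_t$, then $A_t$ can be very large while the risk barely changes. This could happen often if the representation collapsed.

Two facts control it. First, the quantity

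$$|W_t|^2\det\mathbb E_\mu[\Phi_t\Phi_t^\top]$$

never decreases, which excludes collapse along a fast run. Second, because $\lambda>0$, cancellation requires one neuron to lie near a single line determined by the other neurons. The probability of lying within $\epsilon$ of that line is at most about $\epsilon^2$, whatever the width.

**Theorem 3.3.** *Assume (S) and (W), let $q\ge3$ and $d=1$, and let $F^*$ be nonlinear. Gradient-greedy RFRBoost satisfies $\mathfrak a\le1$ almost surely. That is, almost surely, for every $\epsilon>0$,*

$$\mathcal E_T>T^{-1-\epsilon}\quad\text{for infinitely many }T.$$

*Proof.* See Appendix C. ∎

### 3.4 The Weak Learning Condition

The blocks available at layer $t$, after the weights are sampled, form the class $\mathcal G_t=\{Af_t:\|A\|_{\rm op}\le1\}$. The $(\beta,0)$-weak learning condition of Suggala et al. (2020) asks for a $\varphi\in\mathcal G_t$ with

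$$\langle\varphi,W_{t-1}r_{t-1}\rangle\ge\beta\,\|W_{t-1}r_{t-1}\|\sup_{\varphi'\in\mathcal G_t}\|\varphi'\|.$$

Let $\beta_t$ be the largest $\beta\in[0,1]$ for which this holds.

**Corollary 3.4.** *In the setting of Theorem 3.3 with $W_0\ne0$, almost surely*

$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}\beta_t^2\le\frac1\eta.$$

*In particular, no $\beta>0$ is an edge for all sufficiently deep layers.*

*Proof.* The left side of the condition is at most $|W_{t-1}||g_t|$, and the supremum is at least $\|G_t\|_{\rm op}^{1/2}$. Hence $|g_t|^2\ge\beta_t^2\|G_t\|_{\rm op}\mathcal E_{t-1}$. By (4), $\mathcal E_T\le\mathcal E_0\exp(-\eta\sum_{t\le T}\beta_t^2)$. Now apply Theorem 3.3. ∎

### 3.5 Attaining the Barrier

Suppose that the parameters $\theta=(b,\gamma)$ of the input neurons have a common law $\pi$, and write $\phi_\theta(x)=\tanh(b\cdot x+\gamma)$. The kernel space $\mathcal H$ consists of the functions $F=\int\rho(\theta)\phi_\theta\,d\pi(\theta)$ with $\rho\in L_2(\pi)$. The norm $\|F\|_{\mathcal H}$ is the least possible value of $\|\rho\|_{L_2(\pi)}$.

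**Theorem 3.5.** *Assume (W) and $p_0\ge1$. Let $F^*\in\mathcal H$ and $W_0\ne0$. Gradient-greedy RFRBoost satisfies*

$$\mathbb E\,\mathcal E_T\le\frac{p\,\|F^*\|_{\mathcal H}^2}{\eta\,p_0\,T}.$$

*If the assumptions of Theorem 3.3 also hold, then $\mathfrak a=1$ almost surely.*

*Proof.* See Appendix D.1. ∎

## 4 Depth versus Width

The barrier of Section 3 limits the best case. We now determine the worst case over a smoothness class, at every finite depth.

In the *cube model*, $q\ge3$, $d=1$, and $X$ is uniform on $[-1,1]^q$. The parameters of all neurons are independent and uniform on $\Theta=[-1,1]^{q+1}$. Both (S) and (W) hold. For an integer $s\ge1$, let

$$\mathcal B_s=\Big\{x\mapsto x_1+\psi(x):\ \psi\in C^s([-1,1]^q),\ \max_{|\mathbf k|\le s}\sup|\partial^{\mathbf k}\psi|\le\tfrac12\Big\}.$$

Every $F^*\in\mathcal B_s$ has $\langle F^*,x_1\rangle\ge1/12$. This excludes the trivial failure $W_0=0$.

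**Theorem 4.1.** *Consider the cube model with $p_0\ge1$. There are $c,C>0$, depending only on $q,p,s,\lambda,\eta$, such that gradient-greedy RFRBoost satisfies*

$$c(\log T)^{-2s}\le\sup_{F^*\in\mathcal B_s}\mathbb E\,\mathcal E_T\le C(\log T)^{-2s}\qquad\text{for all }T\ge2.$$

*The lower bound also holds when $p_0=0$.*

*Proof.* See Appendices D.2 and E. ∎

For comparison, discard the hidden neurons and fit the input neurons of the first $T$ layers jointly, by unregularized population least squares. Let $\mathcal E_T^{\rm wide}$ be the excess risk of this single-layer RFNN.

**Proposition 4.2.** *Consider the cube model with $p_0\ge1$, and let $0<\nu<1/(2q+2)$. Almost surely, for all large $T$,*

$$\mathcal E_T^{\rm wide}\le\|F^*\|_{\mathcal H}^2\,e^{-T^\nu}\ \text{ for all }F^*\in\mathcal H,\qquad \mathcal E_T^{\rm wide}\le T^{-2s\nu}\ \text{ for all }F^*\in\mathcal B_s.$$

*Proof.* See Appendix D.3. ∎

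We have not optimized $\nu$. The table summarizes the cube model.

| Target | Gradient-greedy RFRBoost | One layer, same input neurons |
|---|---|---|
| Each $F^*\in\mathcal H$ that is nonlinear with $W_0\ne0$ | exponent exactly $1$ | $O(e^{-T^\nu})$ |
| Worst case over $\mathcal B_s$ | order $(\log T)^{-2s}$ | $O(T^{-2s\nu})$ |

The gap is caused by the training rule. The same frozen ResNet approximates the wide predictor arbitrarily well: add $K$ times that predictor to the first coordinate, use the head $e_1/K$, and let $K\to\infty$.

## 5 Conclusion

Under our assumptions, no analysis of either RFRBoost algorithm can give a depth exponent above $1$ on any nonlinear instance. With input neurons and a nonzero initial fit, the gradient-greedy algorithm attains this exponent on the kernel space. In the cube model its worst-case rate under finite smoothness is logarithmic.

These results concern large depth. They are compatible with the experiments of ZCG, which use at most ten blocks. The barrier of Section 3 holds along a sequence of depths, and we do not show that the exact-greedy algorithm attains it. We also leave open bounded inputs with unbounded weights, and the gradient-greedy algorithm with SWIM weights, vector outputs or cross-entropy loss.

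## A Networks of Finite Total Weight

Put $L_t=\sum_{i\le t}\sum_{j\le p}|A_ie_j|$. Then $|\Phi_t(x)-Px|\le L_t\le\sqrt p\sum_{i\le t}|A_i|$.

**Lemma A.1.** *Suppose that all $|b_{i,j}|\le\Lambda$ and that $L_t\le L$. There is $\delta>0$, depending only on $\Lambda,L,P$, such that every neuron in layers $1,\dots,t+1$ extends holomorphically to $\{x\in\mathbb C^q:|\operatorname{Im}x|<\delta\}$, with modulus at most $1$.*

*Proof.* For $|\operatorname{Im}\zeta|\le\pi/4$ we have $|\tanh\zeta|\le1$. Hence $|\tanh'\zeta|\le2$ and $|\operatorname{Im}\tanh\zeta|\le2|\operatorname{Im}\zeta|$ there.

Let $y_i=\max\{|\operatorname{Im}x|,|\operatorname{Im}\Phi_i(x)|\}$. As long as $\Lambda y_{i-1}\le\pi/4$, the neurons of layer $i$ are holomorphic and bounded by $1$, and

$$y_i\le y_{i-1}\big(1+2\Lambda(L_i-L_{i-1})\big).$$

The claim follows by induction if $\Lambda\max\{1,\|P\|_{\rm op}\}e^{2\Lambda L}\delta=\pi/4$. ∎

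We identify neurons from the behaviour of the network at infinity, where a sigmoid becomes a step function. This limit is the device of Cybenko (1989). Identifiability of finite shallow tanh networks is due to Sussmann (1992).

Call a function on $\mathbb R^q$ *regular* if it is continuous and, when $\mu_X$ lacks full support, also real analytic. Since $X$ has a density, regular functions that agree $\mu_X$-a.e. agree everywhere.

Call a regular function $H$ *admissible* if there are a matrix $U$, countably many nonzero and pairwise nonparallel vectors $n_k$, and absolutely summable coefficients $\omega_k$ such that $H(x)-Ux$ is bounded and

$$\lim_{\tau\to\infty}\big(H(\tau x)-\tau Ux\big)=\sum_k\omega_k\operatorname{sign}(n_k\cdot x)\quad\text{for }x\notin\bigcup_kn_k^\perp.\tag{5}$$

**Lemma A.2.** *An admissible $H$ determines $U$ and the set of lines $\mathcal S(H)=\{\mathbb Rn_k:\omega_k\ne0\}$.*

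*Proof.* Boundedness determines $U$. Subtract two representations (5) and merge parallel vectors. It then suffices to show that if the sum in (5) vanishes off $\bigcup_kn_k^\perp$, every $\omega_k$ is zero.

Fix $k$. For $l\ne k$, the space $n_l^\perp\cap n_k^\perp$ is a proper subspace of $n_k^\perp$. So some $x_0\in n_k^\perp$ lies on no other hyperplane. Approach $x_0$ from either side of $n_k^\perp$ through points off all the hyperplanes. By dominated convergence, the two limits of the sum differ by $2\omega_k$. ∎

*Proof of Theorem 3.1.* At most one admissible function $H$ equals $F^*$ almost everywhere. Put $\mathcal S^*=\mathcal S(H)$ if it exists, and $\mathcal S^*=\emptyset$ otherwise. This set is countable and deterministic. By (G), almost surely the directions $n_{t,j}$ are nonzero, pairwise nonparallel, and on no line of $\mathcal S^*$. Fix such weights, and suppose $\sum_t|A_t|<\infty$.

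The maps $\Phi_t$ converge uniformly to a map $\Phi_\infty$. It is regular, by (S) and Lemma A.1. Since $\Phi_{t-1}(x)-Px$ is bounded,

$$f_{t,j}(\tau x)=\tanh\big(\tau\,n_{t,j}\cdot x+O(1)\big)\longrightarrow\operatorname{sign}(n_{t,j}\cdot x)$$

whenever $n_{t,j}\cdot x\ne0$. By dominated convergence, $W^\top\Phi_\infty$ is admissible for every $W$, with $U=W^\top P$ and coefficients $W^\top A_te_j$. Lemma A.2 now gives two facts.

1. No $W$ satisfies $W^\top\Phi_\infty=F^*$ a.e. Otherwise $\mathcal S(W^\top\Phi_\infty)=\mathcal S^*$, which contains none of the lines $\mathbb Rn_{t,j}$. All coefficients would vanish, and $F^*=W^\top Px$ would be linear.
2. If $v\cdot\Phi_\infty=0$ a.e., then $v^\top P=0$ and $v^\top A_t=0$ for all $t$. Hence $v\cdot\Phi_t=0$ for all $t$.

Let $N$ be the space of vectors $v$ in the second fact. Projecting the columns of $W_t$ onto $N^\perp$ does not change $W_t^\top\Phi_t$. By uniform convergence, there is $c>0$ with $\|v\cdot\Phi_t\|\ge c|v|$ for all $v\in N^\perp$ and all large $t$.

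Suppose that $W_t^\top\Phi_t\to F^*$ along a subsequence. The projected heads are then bounded along it, and any limit point contradicts the first fact. ∎

## B The Exact-Greedy Barrier

*Proof of Theorem 3.2.* Let $J_t=\mathcal E_t+\lambda'|W_t|^2$. The objective (2) is convex, so its value at $\eta\hat A_t$ is at most its value at $0$. Together with the head refit, this gives $\lambda|A_t|^2\le J_{t-1}-J_t$. By Cauchy–Schwarz,

$$\sum_{2^k<t\le2^{k+1}}|A_t|\le\big(2^kJ_{2^k}/\lambda\big)^{1/2}.\tag{6}$$

Suppose that $\mathcal E_t=O(t^{-a})$ for some $a\in(1,2)$.

If $\lambda'=0$, then (6) is summable in $k$ while $\mathcal E_t\to0$. By Theorem 3.1 this has probability zero.

If $\lambda'>0$, the normal equation for $t\ge1$ is $\lambda'W_t=\mathbb E_\mu[\Phi_tr_t^\top]$. Thus $\lambda'|W_t|^2=\langle r_t,F_t\rangle$, and

$$J_t=\langle r_t,F^*\rangle=O(t^{-a/2}).$$

It follows that $|W_T|=O(T^{-a/4})$. By (6), $\|\Phi_T\|\le\|\Phi_0\|+L_T=O(T^{1/2-a/4})$. Therefore $\|F_T\|=O(T^{(1-a)/2})\to0$, which contradicts $F_T\to F^*\ne0$. ∎

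## C The Gradient-Greedy Barrier

If $W_0=0$, the excess risk is a positive constant and there is nothing to prove. We assume $W_0\ne0$. Put $M_t=\mathbb E_\mu[\Phi_t\Phi_t^\top]$ and $\xi_t=|u_t|/\|v_t\|$, with $\xi_t=0$ if $g_t=0$. By (3),

$$\Phi_t-\Phi_{t-1}=\frac{W_{t-1}}{|W_{t-1}|^2}\,h_t,\qquad|A_t|=\frac{\xi_t\|h_t\|}{|W_{t-1}|}.\tag{7}$$

### C.1 The Representation Does Not Collapse

**Lemma C.1.** *The sequence $V_t=|W_t|^2\det M_t$ is positive and nondecreasing.*

*Proof.* We have $V_0>0$ because $X$ has a density. Choose an orthonormal basis of $\mathbb R^q$ whose first vector is $W_{t-1}/|W_{t-1}|$. By (7), in this basis

$$\Phi_{t-1}=(F_{t-1}/|W_{t-1}|,\,Z),\qquad\Phi_t=(z,\,Z),$$

with the same last $q-1$ coordinates $Z$. Let $\Gamma$ be their Gram determinant, and let $\Pi$ be the orthogonal projection in $L_2(\mu_X)$ onto their span. Then

$$V_{t-1}=\Gamma\,\|(I-\Pi)F_{t-1}\|^2.$$

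Let $w$ be the first coordinate of $W_t$. Then $(I-\Pi)F_t=w(I-\Pi)z$, so

$$V_t\ge w^2\,\Gamma\,\|(I-\Pi)z\|^2=\Gamma\,\|(I-\Pi)F_t\|^2.$$

Both $F_{t-1}$ and $F_t$ are projections of $F^*$ onto spaces that contain the span of $Z$. Hence $\Pi F_t=\Pi F^*=\Pi F_{t-1}$. Since $\|F_t\|\ge\|F_{t-1}\|$, we obtain $V_t\ge V_{t-1}$. ∎

**Lemma C.2.** *If $\sum_t\|h_t\|<\infty$, then $\inf_t|W_t|>0$, and $\Phi_t$ converges in $L_2$ to a map with nonsingular second moment matrix.*

*Proof.* We have $\|F_0\|\le\|F_t\|\le|W_t|\,\|\Phi_t\|$. By (7),

$$\|\Phi_t-\Phi_{t-1}\|\le\|\Phi_{t-1}\|\,\|h_t\|/\|F_0\|.$$

Thus $B=\sup_t\|\Phi_t\|$ is finite, $(\Phi_t)$ is Cauchy, and $|W_t|\ge\|F_0\|/B$.

Let $\sigma_t=\min_{|v|=1}\|v\cdot\Phi_t\|$. Lemma C.1 gives $V_0\le|W_t|^2\sigma_t^2B^{2q-2}$. So $\sigma_t>0$ and $1/|W_t|\le B'\sigma_t$, with $B'$ independent of $t$. Using (7) again,

$$\sigma_t\ge\sigma_{t-1}-\|h_t\|/|W_{t-1}|\ge\sigma_{t-1}(1-B'\|h_t\|).$$

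Iterate from an index beyond which $B'\|h_t\|\le1/2$. The infinite product is positive, so $\lim_t\sigma_t>0$. ∎

### C.2 Cancellation Is Rare

Let $X_1,X_2,X_3$ be independent copies of $X$. Given $\Psi:\mathbb R^q\to\mathbb R^q$, call the triple *good* if the $3\times q$ matrix with rows $\Psi(X_i)$ has all three singular values in $(1/K,K)$. Call $\Psi$ *$K$-spread* if the triple is good with probability at least $1/K$. This property is preserved when $K$ increases.

Let $I_{t,K}$ be the indicator that both the identity and $\Phi_{t-1}$ are $K$-spread. It is $\mathcal F_{t-1}$-measurable.

The next proof adapts the distance method for least singular values (Rudelson and Vershynin, 2008). The ridge term lets us replace the span of the other $p-1$ neurons by a single line.

**Lemma C.3.** *Assume (W) and $q\ge3$. For every $K$ and $\alpha\in(0,2)$,*

$$\mathbb E[\xi_t^\alpha I_{t,K}]\le C,$$

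*where $C$ depends only on $K,\alpha,q,p,\lambda,c_0,C_0$.*

*Proof.* Condition on $\mathcal F_{t-1}$, assume $I_{t,K}=1$, and drop the index $t$.

**Step 1: Reduction to a line.** Since $\|G\|_{\rm op}\le p$, diagonalizing $G$ gives

$$|u|\le\frac{|g|}\lambda,\qquad\|v\|\ge\frac{(g^\top Gg)^{1/2}}{p+\lambda}=\frac{\|\sum_jg_jf_j\|}{p+\lambda}.$$

Let $S_j=\sum_{i\ne j}g_if_i$, and let $\Delta_j$ be the $L_2$ distance from $f_j$ to $\mathbb RS_j$. Then $\|g_jf_j+S_j\|\ge|g_j|\Delta_j$. Some $j$ has $|g_j|\ge|g|/\sqrt p$, so

$$\xi\le\sqrt p\,(1+p/\lambda)\max_j\Delta_j^{-1}.$$

The coefficient $g_i=\langle r,f_i\rangle$ depends only on the past and on neuron $i$. Hence $S_j$ is conditionally independent of neuron $j$.

It remains to bound $\mathbb E\Delta^{-\alpha}$ uniformly over fixed functions $S$. Here $\Delta$ is the distance from $f=\tanh(b\cdot\Psi+\gamma)$ to $\mathbb RS$, and $\Psi$ is $K$-spread.

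**Step 2: Reduction to three points.** For a triple $\mathbf x$, let $\Delta(\mathbf x)$ be the distance in $\mathbb R^3$ from $(f(x_i))_i$ to the span of $(S(x_i))_i$. Let $\mathsf Q$ be the law of the triple conditioned on being good. For every $\tau\in\mathbb R$,

$$3\|f-\tau S\|^2\ge\int\Delta(\mathbf x)^2\,d\mu_X^{\otimes3}\ge\frac1K\int\Delta(\mathbf x)^2\,d\mathsf Q.$$

Minimize over $\tau$ and apply Jensen's inequality. This gives

$$\Delta^{-\alpha}\le(3K)^{\alpha/2}\int\Delta(\mathbf x)^{-\alpha}\,d\mathsf Q.$$

**Step 3: Anti-concentration.** Fix a good triple. By (W) and the bounds on the singular values, $y=(b\cdot\Psi(x_i))_i$ has a density at most $Ce^{-c|y|^2}$. The constants are uniform over good triples.

Given $\gamma$, the density of $(\tanh(y_i+\gamma))_i$ is therefore at most

$$\sup_y\,Ce^{-c|y|^2}\prod_{i=1}^3\cosh^2(y_i+\gamma)\le C'e^{6|\gamma|}.$$

Averaging over $\gamma$, the vector $(f(x_i))_i$ has a uniformly bounded density on $(-1,1)^3$. Since $\alpha<2$, the integral of $\operatorname{dist}(\cdot,\ell)^{-\alpha}$ over this cube is bounded uniformly over lines $\ell$. Thus $\mathbb E\Delta(\mathbf x)^{-\alpha}\le C''$. Integrating against $\mathsf Q$ finishes the proof. ∎

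### C.3 Proof of Theorem 3.3

It suffices to show, for each rational $a>1$, that $\mathcal E_t=O(t^{-a})$ has probability zero. Choose $a'\in(1,a)$ and $\alpha\in(2/a',2)$. By subadditivity of $y\mapsto y^{\alpha/2}$ and Lemma C.3,

$$\mathbb E\Big(\sum_tt^{-a'}\xi_t^2I_{t,K}\Big)^{\alpha/2}\le C\sum_tt^{-a'\alpha/2}<\infty.$$

So almost surely

$$\sum_tt^{-a'}\xi_t^2I_{t,K}<\infty\quad\text{for every integer }K.\tag{8}$$

Fix weights that satisfy (8) and the conclusion of Theorem 3.1, and suppose $\mathcal E_t=O(t^{-a})$. By (4), $\sum_{t>2^k}\|h_t\|^2=O(2^{-ka})$. Hence $\sum_tt^{a'}\|h_t\|^2<\infty$, and Cauchy–Schwarz gives $\sum_t\|h_t\|<\infty$.

By Lemma C.2, $\Phi_t$ converges in $L_2$ to a map $\Phi_\infty$ with nonsingular second moment matrix. Since $q\ge3$, three independent copies of $\Phi_\infty(X)$ are linearly independent with positive probability. The same is true of $X$. So for some integer $K$, the triple is good with probability greater than $1/K$, both for $\Phi_\infty$ and for the identity. Goodness is an open condition on the matrix. The portmanteau theorem therefore gives $I_{t,K}=1$ for all large $t$.

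Now (7), (8) and Cauchy–Schwarz yield

$$\sum_t|A_t|\le\frac1{\inf_t|W_t|}\Big(\sum_tt^{-a'}\xi_t^2\Big)^{1/2}\Big(\sum_tt^{a'}\|h_t\|^2\Big)^{1/2}<\infty.$$

Since $\mathcal E_t\to0$, this contradicts Theorem 3.1. ∎

## D Upper Bounds

For a nonzero $r\in L_2(\mu_X)$, put

$$\varrho_r(\theta)=\langle r,\phi_\theta\rangle/\|r\|,\qquad\kappa(r)=\|\varrho_r\|_{L_2(\pi)}\le1,$$

and set $\kappa(0)=0$. In (4), keep only the input neurons in $|g_t|^2$ and use $\|G_t\|_{\rm op}\le p$. This gives

$$\mathbb E[\mathcal E_{t-1}-\mathcal E_t\mid\mathcal F_{t-1}]\ge\frac{\eta p_0}p\,\kappa(r_{t-1})^2\,\mathcal E_{t-1}.\tag{9}$$

Call $r$ a *projection residual* if $\|r\|^2=\langle r,F^*\rangle$. The head refit makes every $r_t$ a projection residual.

### D.1 Proof of Theorem 3.5

If $F^*\in\mathcal H$, Cauchy–Schwarz in $L_2(\pi)$ shows that every projection residual satisfies

$$\|r\|\le\|F^*\|_{\mathcal H}\,\kappa(r).\tag{10}$$

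Put $\bar{\mathcal E}_t=\mathbb E\mathcal E_t$ and $c=\eta p_0/(p\|F^*\|_{\mathcal H}^2)$. By (9), (10) and Jensen's inequality, $\bar{\mathcal E}_t\le\bar{\mathcal E}_{t-1}-c\bar{\mathcal E}_{t-1}^2$. Hence $1/\bar{\mathcal E}_t\ge1/\bar{\mathcal E}_{t-1}+c$, and $\bar{\mathcal E}_T\le1/(cT)$.

By Markov's inequality and Borel–Cantelli, almost surely $\mathcal E_{2^k}\le k^22^{-k}$ for all large $k$. As $\mathcal E_t$ is nonincreasing, $\mathfrak a\ge1$. Theorem 3.3 gives the reverse inequality. ∎

### D.2 The Upper Bound in Theorem 4.1

From now on we work in the cube model. Constants $c,C$ may change from line to line, and depend only on $q,p,s,\lambda,\eta$. "Degree" means degree in each variable. We use four classical facts on a cube $[-1,1]^k$.

- **Jackson.** A function of bounded $C^s$ norm is uniformly within $Cm^{-s}$ of a polynomial of degree $m$.
- **Bernstein.** A function that is holomorphic and bounded by $1$ on a fixed complex neighbourhood of the cube is uniformly within $Ce^{-cm}$ of a polynomial of degree less than $m$.
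- **Markov.** A polynomial $Q$ of degree $m\ge1$ satisfies $\sup|\partial_iQ|\le m^2\sup|Q|$. Its coefficients have absolute sum at most $C^m\sup|Q|$.
- **Two constants.** Suppose a function is holomorphic and bounded by $1$ on $\{|\operatorname{Im}\zeta|<2\delta\}\subset\mathbb C$, and bounded by $\epsilon\le1$ on $[-1,1]$. Then it is bounded by $\epsilon^{c}$ on $\{|\zeta|\le\delta\}$, where $c=c(\delta)>0$.

With $\delta=\pi/(8(q+1))$, every $\varrho_r$ is holomorphic and bounded by $1$ on $\{\theta:\max_i|\operatorname{Im}\theta_i|<2\delta\}$.

**Lemma D.1.** *If $F^*\in\mathcal B_s$ and $r\ne0$ is a projection residual, then $\kappa(r)>0$ and*

$$\|r\|\le C\big(\log(e/\kappa(r))\big)^{-s}.$$

*Proof.* Write $\kappa=\kappa(r)$. The function $\varrho_r$ is $\sqrt{q+1}$-Lipschitz on $\Theta$, so $\sup_\Theta|\varrho_r|\le C\kappa^{2/(q+3)}$. Apply the two constants theorem in each variable in turn. This gives $|\varrho_r|\le C\kappa^c$ on the polydisc of radius $\delta$ about $0$. By Cauchy's estimates, each Taylor coefficient of total order $k$ is at most $C\delta^{-k}\kappa^c$.

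For odd $k$, the $k$-th Taylor coefficient $\tau_k$ of $\tanh$ satisfies

$$|\tau_k|=2(2/\pi)^{k+1}\sum_{i\ge0}(2i+1)^{-k-1}\ge(2/\pi)^{k+1}.$$

Given a multi-index $\mathbf k$ of order $|\mathbf k|$, choose $j\in\{0,1\}$ so that $k=|\mathbf k|+j$ is odd. The coefficient of $b^{\mathbf k}\gamma^j$ in $\varrho_r$ is $\tau_k(k!/\mathbf k!)\langle r,x^{\mathbf k}\rangle/\|r\|$. Since $k!/\mathbf k!\ge1$,

$$|\langle r,x^{\mathbf k}\rangle|\le C^{|\mathbf k|+1}\kappa^c\|r\|.$$

Let $Q$ be a Jackson approximant of $F^*$ of degree $m\ge1$. It is uniformly bounded, so its coefficients have absolute sum at most $C^m$. Therefore

$$\|r\|=\frac{\langle r,F^*-Q\rangle+\langle r,Q\rangle}{\|r\|}\le Cm^{-s}+C^m\kappa^c.$$

Letting $m\to\infty$ excludes $\kappa=0$. Now take $m=\lceil c'\log(e/\kappa)\rceil$ with $c'$ small. ∎

By Lemma D.1, there is a threshold $E=C(\log T)^{-2s}$ such that $\mathcal E_{t-1}>E$ implies $\kappa(r_{t-1})\ge T^{-1/4}$. Sum (9) over $t\le T$ and use $\mathcal E_{t-1}\ge\mathcal E_T$. This gives

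$$\mathcal E_0\ge\frac{\eta p_0}p\sqrt T\;\mathbb E\big[\mathcal E_T\mathbf 1\{\mathcal E_T>E\}\big].$$

Hence $\mathbb E\mathcal E_T\le E+CT^{-1/2}\le C(\log T)^{-2s}$, uniformly over $\mathcal B_s$. ∎

### D.3 Proof of Proposition 4.2

We use the norming set method of Jetter et al. (1999). Choose $\nu'\in(\nu,1/(2q+2))$ and put $m=\lceil T^{\nu'}\rceil$. Partition $\Theta$ into cubes of side $1/(2(q+1)m^2)$. There are $O(m^{2q+2})$ of them, and $(2q+2)\nu'<1$.

Call the parameters of the input neurons in the first $T$ layers the *nodes*. By a union bound and Borel–Cantelli, almost surely every cube contains a node for all large $T$. Markov's inequality for polynomials then gives $\sup_\Theta|Q|\le2\max_{\rm nodes}|Q|$ for every $Q$ of degree $m$.

Let $r$ be the residual of the wide fit, for any target. We may assume $r\ne0$. It is a projection residual, and $\varrho_r$ vanishes at every node. Take $Q$ to be a Bernstein approximant of $\varrho_r$. Then

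$$\kappa(r)\le\sup_\Theta|\varrho_r|\le3\sup_\Theta|\varrho_r-Q|\le Ce^{-cm}.$$

Since $\nu'>\nu$, the two claims follow from (10) and Lemma D.1. ∎

## E The Lower Bound in Theorem 4.1

**Step 1: The target.** Fix a nonzero smooth function $\chi$ with compact support in $(0,1)$, whose derivatives of order $0,\dots,s$ are bounded by $1/2$. For $m\ge2$ and $\zeta\in[-1,1]^{2m}$, put

$$\psi(x)=m^{-s}\sum_{i=-m}^{m-1}\zeta_i\,\chi(mx_1-i).$$

Then $F^*=x_1+\psi$ belongs to $\mathcal B_s$. Impose the $m$ homogeneous linear constraints $\langle\psi,x_1^k\rangle=0$ for $0\le k<m$, and let $\zeta$ be an extreme point of the resulting polytope. At least $m$ of its coordinates equal $\pm1$, so

$$\|\psi\|^2\ge cm^{-2s}.$$

The function $\psi$ is orthogonal to every linear function. Hence $F_0=x_1$ and $\mathcal E_0=\|\psi\|^2$.

**Step 2: One layer.** Choose constants $K$ and $L>0$, depending only on $q$, with the following property. Every $\Psi$ with $\sup|\Psi(x)-x|\le L$ is $K$-spread and satisfies $\|v\cdot\Psi\|\ge|v|/2$ for all $v$. This is possible because singular values are continuous and $\|v\cdot x\|=|v|/\sqrt3$.

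Suppose that $L_{t-1}\le L$. Then $I_{t,K}=1$. Since $\|F_0\|\le\|F_{t-1}\|\le\|F^*\|$, we also have $c\le|W_{t-1}|\le C$.

Apply Lemma A.1, and then Bernstein's theorem in $x_1$ with the other variables fixed. Every neuron $f$ in layers $1,\dots,t$ satisfies

$$|\langle\psi,f\rangle|\le\epsilon:=Ce^{-cm}.$$

We take $m$ large enough that $\epsilon\le1$.

The function $H=F_{t-1}-x_1$ is a linear function plus a combination of these neurons, with coefficients of absolute sum at most $|W_{t-1}|L$. So $|\langle\psi,H\rangle|\le C\epsilon$. Moreover,

$$\mathcal E_{t-1}=\|\psi\|^2-2\langle\psi,H\rangle+\|H\|^2\le\mathcal E_0=\|\psi\|^2.$$

It follows that

$$\|H\|^2\le C\epsilon,\qquad\mathcal E_{t-1}\ge\|\psi\|^2-C\epsilon.\tag{11}$$

Since $r_{t-1}=\psi-H$, equation (3) gives $\|h_t\|\le\sqrt p\,\epsilon\,\xi_t+\|H\|$. By (7),

$$L_t-L_{t-1}\le\sqrt p\,|A_t|\le C\sqrt\epsilon\,(\xi_t+\xi_t^2).\tag{12}$$

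**Step 3: Induction over layers.** Apply Lemma C.3 with $\alpha=1$, Markov's inequality and a union bound. With probability at least $1-1/T$,

$$\xi_tI_{t,K}\le CT^2\quad\text{for all }t\le T.$$

On this event, (12) is at most $C_1T^4\sqrt\epsilon$ whenever $L_{t-1}\le L$ and $t\le T$.

Take $m=\lceil C_2\log T\rceil$. For $C_2$ large and every $T\ge2$, we have $C_1T^5\sqrt\epsilon\le L$, and the term $C\epsilon$ in (11) is at most $\|\psi\|^2/2$. Induction from $L_0=0$ gives $L_T\le L$. Then (11) with $t=T+1$ gives $\mathcal E_T\ge\|\psi\|^2/2$. Therefore

$$\mathbb E\,\mathcal E_T\ge\tfrac14\|\psi\|^2\ge c(\log T)^{-2s}.$$

The argument did not use $p_0\ge1$. ∎
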